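# The Unit Commitment Polytope of a Slowly Ramping Unit Is Universal When a Start-up or Shut-down Limit Exceeds One Ramp

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of the schedules of a thermal unit with ramping constraints has an extended formulation of polynomial size, and much work has sought its inequalities in the original commitment and power variables. We show that, in the general model, they are as complicated as those of arbitrary polytopes. Fix any minimum up- and down-times and any positive ramp limits, and let the start-up or the shut-down limit exceed the minimum output by more than the corresponding ramp limit. Then every rational polytope is affinely equivalent to a section of the hull, provided that the horizon and the output range are at least a constant times its encoding length. Under the same conditions, every nonzero integer vector occurs, up to scaling, among the power coefficients of a facet. With the horizon and the output bounds as part of the input, membership in the hull is P-complete, and Unit Commitment with identical units is strongly NP-hard. We also exhibit fixed units whose facet coefficients grow exponentially with the horizon. The hypothesis on the limits is necessary for universality. Moreover, for every unit, keeping the arc variables of the Dynamic Programming graph reduces all power coefficients to 0 and ±1.

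*Key words:* Unit Commitment problem, Ramp Constraints, Convex Hull, Universality, Computational Complexity

## 1. Introduction

The Unit Commitment (UC) problem asks when each generating unit of a power system should run, and at what output, so that demand is met at minimum cost. It is now mostly solved by Mixed-Integer Programming, whose performance depends on how tightly the individual units are described. The standard *3-bin* model of a thermal unit has on/off, start-up, shut-down and power variables. It imposes output bounds, minimum up- and down-times, ramp limits, and start-up and shut-down limits.

Bacci et al. (2024) described the convex hull of this single-unit problem (1UC), including convex costs, with $O(n^3)$ variables for $n$ periods. Their formulation has one variable for each arc of a Dynamic Programming (DP) graph, and a copy of the power variables for each interval in which the unit may be on. It proved too large for direct use. They therefore proposed smaller relaxations, the most successful being the *$p_t$-model*, which keeps the arc variables and only one power variable per period. They also observed how difficult it has been to describe the hull in the 3-bin variables. This leaves open whether the difficulty is intrinsic, and which of the additional variables remove it.

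In this work we answer both questions. Say that a unit *exceeds one ramp* if its start-up limit is larger than its minimum output plus its ramp-up limit, or if the analogous inequality holds at shut-down. Fix the minimum times, positive ramp limits, and start-up and shut-down limits of any such unit, and let its horizon and output range grow. Our main result, Theorem 1, embeds any bounded rational linear system, with linear overhead, in the 3-bin convex hull of this unit. It has three consequences.

- Every rational polytope is a section of the hull, and every nonzero integer vector occurs in a facet, up to scaling.
- Deciding membership in the hull of one unit is as hard as deciding the feasibility of a general bounded linear program.
- It is strongly NP-complete to decide whether a fleet of identical units can realize given numbers of start-ups and shut-downs and a given total output. UC with identical units is strongly NP-hard.

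The theorem concerns slowly ramping units: the number of periods needed to cross the output range must be at least proportional to the size of the embedded system. For a family of units of fixed range we prove a weaker statement, namely that facet coefficients grow exponentially with the horizon.

The construction rests on one ambiguity. The 3-bin variables record how much weight starts and stops in each period, but not which start belongs to which stop. When a unit exceeds one ramp, two starts and two stops can be paired in two ways, neither of which dominates the other. The proportion between the two pairings is a hidden variable, and long runs at high output can impose arbitrary linear equations on many such variables.

Removing the ambiguity removes the difficulty. The arc variables specify the pairing, and the hull in the variables of the $p_t$-model needs only power coefficients 0 and ±1. For a unit that does not exceed one ramp, a single pairing dominates all the others.

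The paper is organized as follows. Section 2 defines the model, and Section 3 reviews related work. Section 4 expresses the hull through the DP graph. Section 5 proves the main theorem, and Section 6 derives its consequences. Section 7 treats the two tractable cases, and Section 8 concludes.

## 2. The thermal single-unit commitment problem

Let $T(h,k)=\{h,\dots,k\}$ and $T=T(1,n)$. The unit has output bounds $l\le u$, start-up and shut-down limits $\bar l,\bar u\in[l,u]$, ramp limits $\Delta^+,\Delta^->0$, and minimum up- and down-times $\tau^+,\tau^-\ge1$. None of these depends on time. The binary variables $x_t,v_t,w_t$ indicate that the unit is on, starts up, or shuts down in period $t$.

We replace the power $p_t$ by $q_t=p_t-lx_t$, which leaves the power coefficients of every inequality unchanged, and set
$$U=u-l,\qquad a=\bar l-l,\qquad b=\bar u-l .$$
The unit is off outside $T$, so $x_t=q_t=0$ for $t\notin T$ and $v_t=w_t=0$ for $t\le0$. The constraints are, for $t\in T(1,n+1)$,
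$$x_t-x_{t-1}=v_t-w_t,\qquad \sum_{s=t-\tau^++1}^{t}v_s\le x_t,\qquad \sum_{s=t-\tau^-+1}^{t}w_s\le 1-x_t, \tag{1}$$
$$0\le q_t\le Ux_t,\qquad -\Delta^-(x_t-v_t)-bw_t\ \le\ q_t-q_{t-1}\ \le\ \Delta^+(x_t-v_t)+av_t. \tag{2}$$

A binary solution of (1) is a *commitment*. Together with a vector $q$ satisfying (2), it forms a *schedule*. Let $X$ be the convex hull of the commitments and $\mathcal P$ that of the schedules. The unit exceeds one ramp if
$$a>\Delta^+\quad\text{or}\quad b>\Delta^- . \tag{3}$$
Reversing time exchanges $(a,\Delta^+)$ with $(b,\Delta^-)$, so the two cases are symmetric.

Some authors leave the initial and final states free. Our polytope is the face of theirs on which the unit is off in an added first and last period, so Theorem 1 also applies under that convention.

We denote the unit vectors by $e_t$. The *increments* of $q$ are $\partial q_t=q_t-q_{t-1}$, for $t\in T(1,n+1)$. For any vector $f$ and index set $S$ we write $f(S)=\sum_{t\in S}f_t$.

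## 3. Literature review of polyhedral descriptions

Rajan and Takriti (2005) showed that (1) and nonnegativity describe $X$. Gentile et al. (2017) added output, start-up and shut-down limits, without ramping. Ostrowski et al. (2012) and Damcı-Kurt et al. (2016) derived strong ramping inequalities, and the latter described the two-period ramp-up and ramp-down polytopes. Pan and Guan (2016) treated two and three periods with both ramp limits. Pan and Guan (2017) treated general horizons for one-sided ramping and for output ranges of one or two ramps. Knueven et al. (2020) survey this work, and Tian et al. (2026) and Elgersma et al. (2026) give further facets and two-period hulls.

Pan and Guan (2017), Tian et al. and Elgersma et al. exclude (3), and Tian et al. report that most industrial settings do so as well. The model of Bacci et al. allows it. Condition (3) holds for any ramp-limited unit with $\bar l=u$. It also arises when the time step is shortened while $a>0$ is kept fixed.

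Extended formulations of $\mathcal P$ were given by Guan et al. (2018), Knueven et al. (2018a) and Bacci et al. (2024), following the DP algorithm of Frangioni and Gentile (2006). Knueven et al. (2018b) used integer arc variables to aggregate identical units exactly. Bendotti et al. (2019) proved UC strongly NP-hard for heterogeneous units.

Universality theorems are known for two-commodity flows (Itai 1978), three-way transportation polytopes (De Loera and Onn 2006) and local marginal polytopes (Průša and Werner 2015). We borrow their reduction to small coefficients. Our intermediate problem prescribes the sums of a planar array along three directions. It comes from discrete tomography, where Gardner et al. (1999) proved the integer version NP-complete. The new step is to realize this problem inside the hull of one time-invariant unit. We know of no earlier universality result for that polytope.

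## 4. The dynamic programming graph

A *run* is a pair $(h,k)$ with $1\le h$ and $h+\tau^+-1\le k\le n$. It represents a unit that starts in period $h$ and is last on in period $k$. Its *trajectories* form the polytope $P^{hk}$ of vectors $q\in[0,U]^n$ that vanish outside $T(h,k)$ and satisfy
$$q_h\le a,\qquad q_k\le b,\qquad -\Delta^-\le\partial q_t\le\Delta^+\quad (h<t\le k).$$
For nonnegative weights $y$ on the runs, define the Minkowski sum
$$P(y)=\sum_{(h,k)}y^{hk}P^{hk}.$$
The *pairings* of $(v,w)$ are the elements of
$$Y(v,w)=\Big\{y\ge0:\ \sum_k y^{hk}=v_h\ \ (h\in T),\quad \sum_h y^{hk}=w_{k+1}\ \ (k\in T)\Big\}.$$

The DP graph has a source, a sink, and nodes $OFF_t$ and $ON_t$ for $t\in T$. Each run $(h,k)$ gives an *ON arc* $(OFF_h,ON_k)$. The other arcs go from $ON_k$ to $OFF_h$ when $h>k+\tau^-$, from the source to every $OFF_h$, from every $ON_k$ to the sink, and from the source to the sink. The graph is acyclic, and its source–sink paths correspond to the commitments.

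The next lemma restates the known extended formulation and its aggregated version.

**Lemma 1.** *Let $m$ be a positive integer.*

*(i) $(x,v,w,q)\in m\mathcal P$ if and only if $(x,v,w)\in mX$ and $q\in P(y)$ for some $y\in Y(v,w)$.*

*(ii) $(x,v,w,q)$ is a sum of $m$ schedules if and only if the same holds with $y$ integer.*

*Proof.* Given a weighted sum of schedules, let $y^{hk}$ be the total weight of those containing the run $(h,k)$. Averaging their trajectories on each run shows that $q\in P(y)$.

Conversely, let $q=\sum y^{hk}q^{hk}$ with $q^{hk}\in P^{hk}$. A point of $mX$ gives a flow of value $m$ that sends $v_h$ through $OFF_h$ and $w_{k+1}$ through $ON_k$. Replacing its values on the ON arcs by $y$ preserves flow conservation. If $y$ is integer, flow integrality allows us to take the other arc values integer too. Decompose the flow into paths, and use $q^{hk}$ whenever a path contains the run $(h,k)$. □

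## 5. Universality of the thermal single-unit polytope

We first put linear systems into a convenient form. We then construct a small configuration of runs that carries one variable, and finally connect many copies of it.

### 5.1. Linear systems as line sums

A *0/1 system* is a set
$$Q=\{\xi\in[0,1]^N: B\xi=\beta\},$$
where $B$ is a 0/1 matrix without zero rows or columns and $\beta$ is rational. Let $\nu$ be the number of ones in $B$, and $\nu_i$ the number in row $i$. We may assume $0\le\beta_i\le\nu_i$. Otherwise $Q$ is empty, and we replace row $i$ by two copies with right-hand sides $0$ and $\nu_i$.

**Lemma 2.** *Let $\Pi=\{\eta\in\mathbb R^d:0\le\eta\le\bar\eta,\ A\eta\le f\}$ have integer data of encoding length $L$. One can construct a positive integer $\Lambda$ and a 0/1 system with $O(L)$ ones whose projection on the first $d$ coordinates is $\Pi/\Lambda$.*

*Proof.* Add nonnegative slacks to obtain equations. A variable $\zeta$ can be doubled by the equations $\zeta'=\zeta$ and $\zeta''=\zeta+\zeta'$. In this way introduce all multiples $2^s\eta_i$ needed to expand the entries of $A$ in binary. The resulting system has $O(L)$ nonzero coefficients, all equal to $\pm1$.

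Let $\Lambda$ be an integer upper bound on all its variables. For each variable $\zeta$, add a nonnegative complement with $\zeta+\bar\zeta=\Lambda$, and replace every occurrence of $-\zeta$ by $\bar\zeta-\Lambda$. Finally, divide all variables by $\Lambda$. □

Now let $J\subset\mathbb Z^2$ be finite. A *line* of type 1, 2 or 3 is a nonempty set consisting of all the points $j\in J$ with a given value of $j_1$, $j_1+j_2$ or $j_2$, respectively. We denote this value by $\lambda_\ell$ for the line $\ell$, and the family of lines of type $s$ by $\mathcal L_s$. Prescribed line sums $\rho$ define the polytope
$$\Theta=\{\theta\in[0,1]^J:\theta(\ell)=\rho_\ell\text{ for every line }\ell\}.$$
We call $\rho$ *balanced* if $0\le\rho_\ell\le|\ell|$ for every line and
$$\rho(\mathcal L_1)=\rho(\mathcal L_2)=\rho(\mathcal L_3),\qquad
\sum_{\ell\in\mathcal L_1}\lambda_\ell\rho_\ell+\sum_{\ell\in\mathcal L_3}\lambda_\ell\rho_\ell=\sum_{\ell\in\mathcal L_2}\lambda_\ell\rho_\ell. \tag{4}$$

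**Lemma 3.** *For every 0/1 system $Q$ one can construct a set $J$ of $4\nu$ points, balanced sums $\rho$, and points $j^1,\dots,j^N\in J$ with the following properties.*

*(i) The map $\theta\mapsto(\theta_{j^1},\dots,\theta_{j^N})$ is a bijection from $\Theta$ to $Q$, and between their integer points.*

*(ii) The points $j^1,\dots,j^N$ lie on distinct lines of type 3. Each of these lines has two points and prescribed sum 1.*

*Proof.* Let $B$ have $p$ rows, and duplicate each equation $i$ as equation $i+p$. Choose $\alpha_1,\dots,\alpha_{2p}$, $\mu_1,\dots,\mu_p$ and $\gamma_1,\dots,\gamma_N$ to be distinct powers of 3, and set $\mu_{i+p}=-\mu_i$. Different combinations of these powers with coefficients in $\{0,\pm1\}$ have different values.

Suppose that column $c$ of the duplicated matrix has its ones in rows $i_1<\dots<i_{2s}$. Put $\phi_0=\gamma_c$ and $\phi_t=\phi_{t-1}+\mu_{i_t}$, so that $\phi_{2s}=\phi_0$. For $t=1,\dots,2s$, place in $J$ the points
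$$j^{c,t}=(\alpha_{i_t}+\mu_{i_t},\ \phi_{t-1}),\qquad \bar j^{c,t}=(\alpha_{i_t},\ \phi_t).$$
For $1\le t\le s$, the number $\phi_t-\gamma_c$ is the sum of a nonempty prefix of $\mu_{i_1},\dots,\mu_{i_s}$. For $t>s$ it is the sum of a proper, possibly empty, suffix. Hence $\phi_1,\dots,\phi_{2s}$ are distinct, and they differ from the values used by other columns.

The lines are therefore exactly the following, and we prescribe the indicated sums.

| Type | Points on the line | Sum |
|---|---|---|
| 1 | all $j^{c,t}$ arising from row $i$ | $\beta_i$ |
| 1 | all $\bar j^{c,t}$ arising from row $i$ | $\nu_i-\beta_i$ |
| 2 | $j^{c,t}$ and $\bar j^{c,t}$ | $1$ |
| 3 | $\bar j^{c,t}$ and $j^{c,t+1}$, cyclically in $t$ | $1$ |

The equations of types 2 and 3 say that all $j^{c,t}$ have a common weight $\xi_c$ and all $\bar j^{c,t}$ have weight $1-\xi_c$. The equations of type 1 then say that $B\xi=\beta$. Taking $j^c=j^{c,1}$ proves (i) and (ii).

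The prescribed sums of each type total $2\nu$. Since the $\mu_i$ cancel in pairs,
$$\sum_{\ell\in\mathcal L_1}\lambda_\ell\rho_\ell=\sum_{i=1}^{2p}(\alpha_i\nu_i+\mu_i\beta_i)=\sum_{i=1}^{2p}\alpha_i\nu_i .$$
The lines of types 2 and 3 have values $\alpha_{i_t}+\phi_t$ and $\phi_t$, so (4) follows. □

### 5.2. The switch

Assume $a>\Delta^+$ and write $\Delta=\Delta^+$. Fix integers $k_1<k_2$ such that
$$k_1\ge\tau^++1,\qquad (k_1-1)\Delta\ge b,\qquad (k_2-k_1)\Delta^-\ge a+(k_1-1)\Delta,$$
and suppose $U\ge a+(k_1-1)\Delta$.

A *switch* consists of starts in periods 1 and 2 and run ends in periods $k_1$ and $k_2$, all of weight 1. Its pairings are parametrized by $\theta\in[0,1]$:
$$y^{1k_1}=y^{2k_2}=\theta,\qquad y^{1k_2}=y^{2k_1}=1-\theta. \tag{5}$$
Its *window* $T(1,k_2+1)$ is divided into three *groups*
$$G_1=T(2,k_1),\qquad G_2=\{1\},\qquad G_3=T(k_1+1,k_2+1).$$
Set $\omega_1=a-\Delta$, $\omega_2=-a$ and $\omega_3=\Delta$. Note that $\omega_1>0$ because the unit exceeds one ramp.

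**Lemma 4.** *There are a vector $\delta$ supported on the window and, for each pairing (5), a point $\hat q(\theta)\in P(y)$ such that:*

*(i) $\partial\hat q(\theta)=\partial\hat q(0)+\theta\delta$, where $|\delta_t|\le a$ and $\delta(G_s)=\omega_s$ for $s=1,2,3$;*

*(ii) $\hat q(\theta)$ maximizes $\partial q(S)$ over $P(y)$ for each of the sets $S=\emptyset$, $G_1$, $G_1\cup G_2$ and $G_1\cup G_2\cup G_3$.*

*Proof.* On both runs ending at $k_1$, use $q_t=\min\{b,(t-1)\Delta\}$. On each run ending at $k_2$, start at $a$, rise by $\Delta$ per period until $k_1$, and then fall as fast as possible to zero. These four trajectories are feasible by the choice of $k_1$ and $k_2$. Let $\hat q(\theta)$ be their sum with weights (5).

The difference $\hat q(1)-\hat q(0)$ equals $-a$ in period 1 and $-\Delta$ on $T(2,k_1)$, and then increases monotonically to zero. Its increment vector $\delta$ satisfies (i).

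For (ii), note that $\partial q(G_1)=q_{k_1}-q_1$ and $\partial q(G_1\cup G_2)=q_{k_1}$. Each of the four trajectories maximizes both quantities over its own run. For the other two sets, $\partial q(S)$ is identically zero. □

### 5.3. The embedding

We can now state and prove the main result.

**Theorem 1.** *Fix $\tau^+,\tau^-,\Delta^+,\Delta^-,a,b$ satisfying (3). There are constants $\kappa,\Delta>0$ with the following property. Let $Q\subseteq[0,1]^N$ be a 0/1 system with $\nu$ ones, let $0\le d\le N$, and let $\varepsilon_1,\dots,\varepsilon_d\in\{\pm1\}$. If $n\ge\kappa\nu$ and $U\ge\kappa\nu$, one can construct a positive integer $m\le\kappa\nu$, integer vectors $x,v,w$, a vector $q^*$ and distinct periods $t_1,\dots,t_d$ such that the points*
$$z(\eta)=\Big(x,\ v,\ w,\ q^*+\Delta\sum_{i=1}^d\varepsilon_i\eta_ie_{t_i}\Big)$$
*satisfy, for every $\eta\in\mathbb R^d_+$:*

*(i) $z(\eta)/m\in\mathcal P$ if and only if some $\xi\in Q$ has $\xi_i\ge\eta_i$ for all $i\le d$;*

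*(ii) $z(\eta)$ is a sum of $m$ schedules if and only if some integer $\xi\in Q$ has $\xi_i\ge\eta_i$ for all $i\le d$.*

*The "only if" statements hold for every $\eta\in\mathbb R^d$.*

*Proof.* By time reversal we may assume $a>\Delta^+$, and we set $\Delta=\Delta^+$. Take $J$, $\rho$ and $\Theta$ from Lemma 3.

*Step 1: the switches.* Form an interval $Z=T(t'+1,t'')$ by placing side by side one switch window for each $j\in J$, and one pair of periods $\{t_i,t_i+1\}$ for each $i\le d$. Choose the smallest $t'\ge\tau^+$ for which
$$E:=a+(t'-1)\Delta>b+|Z|\Delta^- . \tag{6}$$
Let $\hat q^j$, $\delta^j$ and $G^j_s$ be the objects of Lemma 4, translated to window $j$. Put $(t_i^+,t_i^-)=(t_i,t_i+1)$ if $\varepsilon_i=1$, and $(t_i^+,t_i^-)=(t_i+1,t_i)$ otherwise.

We partition $Z$ into ordered *classes*. A line $\ell$ of type $s$ gives the class $\bigcup_{j\in\ell}G^j_s$. List first the lines of type 1, then those of type 2, and then those of type 3, each by decreasing $\lambda_\ell$. For every $i\le d$, let $\{j^i,\bar j^i\}$ be the line of type 3 through $j^i$, and replace its class by the two consecutive classes
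$$G_3^{j^i}\cup\{t_i^+\},\qquad G_3^{\bar j^i}\cup\{t_i^-\}. \tag{7}$$
Call the resulting classes $K_1,\dots,K_R$, and let $S_r=K_1\cup\dots\cup K_r$, with $S_0=\emptyset$. Every $S_r$ meets every window in one of the four sets of Lemma 4(ii).

*Step 2: the carriers.* For each class $K_r$ we define a trajectory $\bar q^r$ of a run $(1,k^r)$, called a *carrier*. It starts at $a$ and rises at full rate, reaching $E$ in period $t'$. On $Z$ its increments satisfy
$$\partial\bar q^r_t=\Delta\ \text{ on }S_{r-1},\qquad
\partial\bar q^r_t\in\big[\tfrac\Delta2-\Delta^-,\tfrac\Delta2\big]\ \text{ on }K_r,\qquad
\partial\bar q^r_t=-\Delta^-\ \text{ on }Z\setminus S_r. \tag{8}$$
Take all but one of the increments on $K_r$ equal to $\Delta/2$. The last ranges over an interval of length $\Delta^-$, so it can be chosen to give
$$\bar q^r_{t''}=b+(k^r-t'')\Delta^-$$
for an integer $k^r$. By (6), $k^r>t''$. After $t''$ the carrier falls at full rate and ends at $b$ in period $k^r$.

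If $U\ge E+|Z|\Delta$, the carrier is feasible. By (6), it remains feasible under any change of its increments on $Z$ that respects the ramp limits and preserves their sum. Each of its increments on $K_r$ can move by $\Delta/2$ in either direction within those limits.

*Step 3: the point.* Let $W=\lceil2a/\Delta\rceil$. For $\theta\in[0,1]^J$, let $y(\theta)$ consist of weight $W$ for each carrier and the pairing (5) with parameter $\theta_j$ in each window $j$. Weights are added when two carriers use the same run. All the vectors $y(\theta)$ are pairings of the same integer point $(x,v,w)$. This point is a sum of $m=WR+2|J|$ commitments with one run each, so it lies in $mX$. The quantities $|Z|,R,E,k^r,m$ are all $O(\nu)$, which determines $\kappa$.

For each line $\ell$ choose numbers $\zeta_{\ell j}\in[0,1]$, $j\in\ell$, with sum $\rho_\ell$ and at most one fractional value. On a line split in (7), give 0 to $j^i$ and 1 to $\bar j^i$. Define a vector $\sigma$, supported on $Z$, by
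$$\sigma_t=\zeta_{\ell j}\,\delta^j_t\quad(t\in G^j_s,\ j\in\ell\in\mathcal L_s),\qquad \sigma_{t_i^\pm}=\pm\Delta\eta_i .$$
By (4) and $\omega_1+\omega_2+\omega_3=0$, we have $\sigma(Z)=0$. Hence
$$\partial q=W\sum_r\partial\bar q^r+\sum_j\partial\hat q^j(0)+\sigma$$
defines a vector $q$ with $q_0=q_{n+1}=0$. It has the form $q^*+\Delta\sum_i\varepsilon_i\eta_ie_{t_i}$, and it agrees with $W\sum_r\bar q^r$ in periods $t'$ and $t''$.

For any $\theta\in[0,1]^J$, put $\pi=\sigma-\sum_j\theta_j\delta^j$. Then
$$\partial q=W\sum_r\partial\bar q^r+\sum_j\partial\hat q^j(\theta_j)+\pi. \tag{9}$$
The sum of $\pi$ over the class, or the two classes, of a line $\ell$ of type $s$ is
$$\pi_\ell=\omega_s\,(\rho_\ell-\theta(\ell)). \tag{10}$$

We show that a pairing $y\in Y(v,w)$ satisfies $q\in P(y)$ exactly when
$$y=y(\theta)\ \text{ for some }\theta\in\Theta\text{ with }\theta_{j^i}\ge\eta_i\text{ for all }i\le d. \tag{11}$$
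Only sufficiency will use $\eta\ge0$. Since $y(\theta)$ is integer exactly when $\theta$ is, Lemmas 1 and 3 then give the theorem.

*Step 4: necessity.* Suppose $q=\sum y^{hk}q^{hk}$ with $q^{hk}\in P^{hk}$, and consider only runs of positive weight.

In period $t'$ only runs starting in period 1 are on. They have total weight $WR$ and output at most $E$ each, while $q_{t'}=WRE$. Thus each has output exactly $E$, and by (6) none can end in $Z$. These runs therefore use up all the ends $k^r$. The ends in the first window can then be paired only with the starts in that window, and they exhaust those starts. Repeating this argument from left to right gives $y=y(\theta)$ for some $\theta\in[0,1]^J$.

In period $t''$ only the runs $(1,k^r)$ are on. Each has output at most $b+(k^r-t'')\Delta^-=\bar q^r_{t''}$, and the value of $q_{t''}$ forces equality. Hence $\partial q^{1k^r}(Z)=\partial\bar q^r(Z)$. It follows that
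$$\partial q^{1k^r}(S_s)\le\partial\bar q^r(S_s)\qquad\text{for all }r,s.$$
Indeed, by (8), if $s<r$ the carrier has the largest possible increments on $S_s$. If $s\ge r$, it has the smallest possible increments on $Z\setminus S_s$.

By Lemma 4(ii), switch $j$ contributes at most $\partial\hat q^j(\theta_j)(S_s)$ to $\partial q(S_s)$. Comparing with (9), we obtain
$$\pi(S_s)\le0\quad(s=1,\dots,R),\qquad \pi(Z)=0. \tag{12}$$

For a large number $\Gamma$, assign to the lines of types 1, 2 and 3 the respective values
$$C_\ell=\frac{\lambda_\ell+\Gamma}{a-\Delta},\qquad C_\ell=\frac{\lambda_\ell}{a},\qquad C_\ell=\frac{\lambda_\ell-\Gamma}{\Delta}.$$
Since $a>\Delta$, these values strictly decrease along our list $\ell_1,\dots,\ell_M$ of the lines.

We claim that $\sum_\ell C_\ell\pi_\ell=0$. Substitute (10). The terms in $\rho$ cancel by (4), and the coefficient of $-\theta_j$ is $(j_1+\Gamma)-(j_1+j_2)+(j_2-\Gamma)=0$. Summation by parts now gives
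$$0=\sum_{s=1}^{M-1}(C_{\ell_s}-C_{\ell_{s+1}})(\pi_{\ell_1}+\dots+\pi_{\ell_s}).$$
By (12) every partial sum is nonpositive, so all of them vanish. Thus every $\pi_\ell$ is zero, and $\theta\in\Theta$ by (10).

Finally, let $K_r$ be the first class in (7). Then $\pi(S_{r-1})=0$ and $\pi(K_r)=\Delta(\eta_i-\theta_{j^i})$. Hence (12) gives $\eta_i\le\theta_{j^i}$, which proves (11).

*Step 5: sufficiency.* Let $\theta$ satisfy (11), with $\eta\ge0$. By (9), it suffices to distribute $\pi$ among the carriers.

If $K_r$ is the class of an unsplit line, let $\pi^r$ be the restriction of $\pi$ to $K_r$. If $K_r$ and $K_{r+1}$ are the two classes in (7), take the two restrictions, and then add $\Delta(\theta_{j^i}-\eta_i)e_{t_i^-}$ to $\pi^r$ and subtract it from $\pi^{r+1}$. The entry of $\pi^{r+1}$ at $t_i^-$ becomes $-\Delta\theta_{j^i}$.

The vectors $\pi^r$ add up to $\pi$. Each has sum zero and entries of absolute value at most $a$. Outside $K_r$, the vector $\pi^r$ has at most one nonzero entry. That entry is positive and lies in $K_{r+1}$, where $\partial\bar q^r_t=-\Delta^-$.

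Since $a/W\le\Delta/2$, the increments $\partial\bar q^r+\pi^r/W$ respect the ramp limits. By Step 2 they define a trajectory of the run $(1,k^r)$. Therefore $q\in P(y(\theta))$. □

## 6. Consequences for facets and complexity

**Corollary 1.** *Fix data as in Theorem 1. There is a constant $\kappa'$ such that the following hold whenever $n\ge\kappa'L$ and $U\ge\kappa'L$.*

*(a) Every polytope $\Pi\subset\mathbb R^d$ given as in Lemma 2, with encoding length $L$, is affinely equivalent to a section of $\mathcal P$. The section fixes $(x,v,w)$, all but $d+1$ power variables, and the sum of those $d+1$ variables.*

*(b) For every nonzero $\gamma\in\mathbb Z^d$ of encoding length $L$ there are periods $t_1,\dots,t_d$ such that every finite linear description of $\mathcal P$ contains an inequality whose coefficients on $q_{t_1},\dots,q_{t_d}$ are a positive multiple of $\gamma$.*

Every rational polytope has a translate of the form required in (a).

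*Proof.* For (a), append the coordinate $\eta_{d+1}=\sum_{i\le d}(\bar\eta_i-\eta_i)$. This gives a copy $\Pi'$ of $\Pi$ on which the sum of the coordinates is constant. Apply Lemma 2 to $\Pi'$, and then Theorem 1 with all signs positive. Two vectors $\eta\le\xi$ with equal coordinate sums are equal. Thus, on the hyperplane of constant sum containing $\Pi'/\Lambda$, we have $z(\eta)/m\in\mathcal P$ exactly when $\eta\in\Pi'/\Lambda$.

For (b), take
$$\Pi=\Big\{\eta\in[0,2]^d:\ \sum_i|\gamma_i|\eta_i\le\sum_i|\gamma_i|\Big\},$$
and choose signs with $\varepsilon_i|\gamma_i|=\gamma_i$. Near $\eta=(1,\dots,1)/\Lambda$, the point $z(\eta)/m$ belongs to $\mathcal P$ exactly when $\sum_i|\gamma_i|\eta_i\le\sum_i|\gamma_i|/\Lambda$. The section with free coordinates $q_{t_1},\dots,q_{t_d}$ is therefore full-dimensional and has a facet with outer normal $\gamma$. Every description of $\mathcal P$ restricts to a description of this section. □

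**Corollary 2.** *Fix rational data as in Theorem 1, and let $n$, $l$ and $U$ be part of the input.*

*(a) Deciding whether a rational point belongs to $\mathcal P$ is P-complete.*

*(b) Given $m$ and $(x,v,w,q)$, deciding whether this point is a sum of $m$ schedules is strongly NP-complete.*

*(c) UC with identical units, one demand equation per period, and only start-up costs is strongly NP-hard.*

*Proof.* For (a), membership is a linear program in the variables $y^{hk}$ and $y^{hk}q^{hk}$, by Lemma 1. Feasibility of linear inequalities within the unit cube is P-hard, by the usual reduction from the circuit value problem (Greenlaw et al. 1995). Apply Lemma 2 and Theorem 1(i) with $d=0$. The constructions require only counting, sorting and integer arithmetic, and can be carried out in logarithmic space.

For (b), an integer pairing is a certificate, by Lemma 1. The integer points of a 0/1 system with $\beta=(1,\dots,1)$ are its exact covers, whose existence is NP-complete (Karp 1972). Apply Theorem 1(ii) with $d=0$. All entries of the resulting point are polynomially bounded multiples of one fixed rational number.

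For (c), take the instance just constructed and an integer $l>mU+\max_t|q_t^*|$. Use $m$ units, demands $lx_t+q^*_t$, and a cost of 1 per start-up. The demands force exactly $x_t$ units to be on in period $t$. No period of our construction has both a start-up and a shut-down, so $\sum_t\max\{x_t-x_{t-1},0\}=m$. A solution of cost at most $m$ must therefore have exactly the counts $v$ and $w$. It exists if and only if $(x,v,w,q^*)$ is a sum of $m$ schedules. □

Theorem 1(ii) also limits clustered formulations. For the system $\xi_1+\xi_2=1$, the points $z(1,0)$ and $z(0,1)$ are sums of $m$ schedules, but their midpoint is not. Hence no formulation with convex constraints is exact for this fleet if its only integer variables are the counts $x,v,w$, however many continuous variables it has.

The results so far let $U$ grow with the embedded system. Large coefficients also occur when the whole unit is fixed.

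**Theorem 2.** *Suppose that $a>\Delta^+$, $2a/\Delta^+\notin\mathbb Z$, $b>0$ and $\tau^+\ge2$. There are constants $U_0$, $n_0$ and $\chi>1$ such that, for all $U\ge U_0$ and $n\ge n_0$, every finite linear description of $\mathcal P$ contains a constraint with two nonzero power coefficients whose ratio is at least $\chi^n$.*

For example, the unit with $\Delta^+=\Delta^-=b=3$, $a=4$, $\tau^+=2$ and $U=13$ requires the ratio $2^{\lfloor(n-1)/7\rfloor}$. The proof uses a variant of the switch and is given in the Appendix.

## 7. Two tractable cases

This section locates the boundary of Theorem 1. The tools are classical: the circulation theorem of Hoffman (1960), and the exchange of two solutions for their pointwise maximum and minimum (see Topkis 1978). Subset inequalities of the kind used below are familiar from the aggregation of storage devices by generalized polymatroids (Mukhi et al. 2025).

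### 7.1. The $p_t$ model

For $S\subseteq T(1,n+1)$, let $g^{hk}(S)=\max\{\partial q(S):q\in P^{hk}\}$.

**Theorem 3.** *For every unit and every $y\ge0$, we have $q\in P(y)$ if and only if*
$$\sum_{t\in S}(q_t-q_{t-1})\le\sum_{(h,k)}g^{hk}(S)\,y^{hk}\qquad\text{for all }S\subseteq T(1,n+1). \tag{13}$$
*A violated inequality, if there is one, is found by one maximum flow computation on a network with $O(n)$ arcs per run of positive weight.*

*Proof.* Necessity is immediate. For sufficiency, create a hub with supply $\partial q_t$ for each $t\in T(1,n+1)$. For each run $(h,k)$ of positive weight, create a path from hub $h$ to hub $k+1$ through private nodes indexed $h+1,\dots,k$. Its arc from index $t$ to index $t+1$ carries $y^{hk}q^{hk}_t$, with the output bounds of $P^{hk}$ multiplied by $y^{hk}$. Join hub $t$ to private node $t$ by an arc with bounds $[-y^{hk}\Delta^-,\,y^{hk}\Delta^+]$. Feasible flows are exactly the representations of $q$ as a point of $P(y)$.

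If there is no feasible flow, Hoffman's theorem gives a node set whose supply exceeds its cut capacity, and a maximum flow computation finds such a set. Its supply is $\partial q(S)$, where $S$ is its set of hubs. Each trajectory $q'\in P^{hk}$ defines a flow on the arcs of its run that sends a net amount $y^{hk}\partial q'(S)$ across the cut. These arcs thus contribute at least $y^{hk}g^{hk}(S)$ to the capacity, so $S$ violates (13). □

By the path decomposition in Lemma 1, the flow constraints of the DP graph together with (13) describe the convex hull in the arc and power variables of the $p_t$-model. All power coefficients in (13) are 0 or $\pm1$. Thus eliminating the $O(n^3)$ copies of the power variables preserves a simple description of the feasible set. Universality appears only when the arc variables are eliminated too.

### 7.2. Units that do not exceed one ramp

**Proposition 1.** *Suppose $a\le\Delta^+$ and $b\le\Delta^-$, and let $Y(v,w)\ne\emptyset$. Form $y^*$ by scanning $k$ in increasing order and pairing $w_{k+1}$ with the latest unused start-up weight in periods $h\le k-\tau^++1$. Then $y^*\in Y(v,w)$, and $P(y)\subseteq P(y^*)$ for every $y\in Y(v,w)$.*

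*Proof.* Say that two runs $(h,k)$ and $(h',k')$ *cross* if $h<h'$, $k<k'$ and $(h',k)$ is a run. Under the hypothesis, every trajectory satisfies $-\Delta^-\le\partial q_t\le\Delta^+$ for all $t$, including start-up and shut-down periods. Pointwise maxima and minima preserve these inequalities. For trajectories of two crossing runs, the maximum therefore lies in $P^{hk'}$ and the minimum in $P^{h'k}$. Hence
$$P^{hk}+P^{h'k'}\subseteq P^{hk'}+P^{h'k}.$$

Fix $q\in P(y)$. The pairings $y'$ with $q\in P(y')$ form a polytope, and we choose one maximizing $\sum(k-h)^2y'^{hk}$. Moving weight from two crossing runs to $(h,k')$ and $(h',k)$ would increase this quantity, so $y'$ uses no crossing runs. In particular, it never pairs an end with a start while reserving a later eligible start for a later end. Induction on $k$ gives $y'=y^*$. □

For these units, every section of $\mathcal P$ obtained by fixing $(x,v,w)\in X$ is described by (13) with $y=y^*$. Fixing further power variables cannot produce a facet with normal $(1,2)$, which the conclusion of Theorem 1 would provide. Thus hypothesis (3) is necessary as well as sufficient.

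Moreover, $y^*$ has at most $2n$ nonzero entries and is integer when $v$ and $w$ are. After checking the commitment variables, problems (a) and (b) of Corollary 2 both reduce to one maximum flow computation on $O(n^2)$ arcs.

## 8. Conclusions

For positive ramp limits and a growing horizon and output range, the 3-bin hull of a thermal unit is universal, in the sense of Theorem 1, exactly when the unit exceeds one ramp. A complete list of its facets for the general model would have to account for the facets of all rational polytopes. The arc variables of the $p_t$-model remove this obstacle for every unit.

Two questions remain open. The first is whether every nonzero integer vector already occurs in the facets of some unit of fixed output range, where we have proved only exponential growth. The second is computational. We have not tested the inequalities (13), and it would be useful to know how much they strengthen the $p_t$-model on practical instances.

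## Appendix: Proof of Theorem 2

Write $\Delta=\Delta^+$. For a positive integer $s$, put $D=s\Delta^-$ and choose the integer $k_1$ such that
$$A:=a+(k_1-2)\Delta<D\le A+\Delta .$$
Set $k_2=k_1+s$, $\alpha=D-A$ and $\beta=a-\Delta$. For large $s$ we have $k_1\ge\tau^++1$ and $(k_1-2)\Delta>b$.

We can also arrange that $\alpha<\Delta$ and $\alpha\ne\beta$. Failure would imply $D\equiv a$ or $D\equiv2a$ modulo $\Delta$. If $\Delta^-/\Delta$ is rational, choose $s$ with $D\equiv0$, which excludes both. Otherwise each congruence holds for at most one $s$. Fix such an $s$, and put $U_0=A+\Delta$ and $\mu=\alpha+\beta$. Then $\mu=D-(k_1-1)\Delta<a$.

*One switch.* Consider starts $1,2$, ends $k_1,k_2$, and the objective
$$c=-\alpha e_1+\mu e_{k_1}-\beta e_{k_2}.$$
On both runs ending at $k_1$, its maximum is $\mu b$. On $(2,k_2)$ its maximum is $\mu A$. On $(1,k_2)$,
$$cq=\alpha(q_{k_1}-q_1)+\beta(q_{k_1}-q_{k_2})\le\alpha(D-\mu)+\beta D=\mu A .$$
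Equality holds for the trajectories that start in $[\mu,\min\{a,\mu+b\}]$, rise at full rate until $k_1$, and then fall at full rate. Thus all pairings (5) have the same optimal value.

Let $V$ be the linear span of the differences between optimal total outputs of the switch. It contains the following vectors.

- The vectors $e_t$ for $1<t<k_1$. On $(2,k_1)$, the linear trajectory from a small positive value to $b$ is optimal, and all constraints involving these coordinates are slack.
- The vectors $e_t$ for $k_1<t<k_2$. On $(2,k_2)$, rise to $A$ and then descend linearly to zero. The descent is slower than full rate because $A<D$.
- The vector $e_1+\dots+e_{k_2}$, obtained by varying the initial value on $(1,k_2)$.
- A vector with entries $\mu,\alpha,0$ in periods $1,k_1,k_2$. To obtain it, subtract an optimal output for $\theta=1$ from one for $\theta=0$ with initial value $\mu$.

Hence every vector supported on $T(1,k_2)$ and orthogonal to $V$ is a multiple of $c$.

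*A chain of switches.* Place $M=\lfloor(n-1)/(k_2-1)\rfloor$ copies so that period $k_2$ of each is period 1 of the next. Give every start and end weight $1/(2M)$. This defines a point $(x,v,w)\in X$, and we let $F=\{q:(x,v,w,q)\in\mathcal P\}$.

Since $\tau^+\ge2$, no end can be paired with a start of a later copy. By induction from the left, every pairing stays within the copies.

Define $\tilde c$ to equal $(\beta/\alpha)^{i-1}c$ on copy $i$, and zero elsewhere. These definitions agree on the shared periods. By Lemma 1, the face $F^*$ of $F$ maximizing $\tilde c$ is a scaled Minkowski sum of the optimal sets of the copies. A vector orthogonal to the directions of $F^*$ is thus a multiple of $c$ on each copy, and therefore a multiple of $\tilde c$ on their union.

Take any finite linear description of $\mathcal P$, and a point in the relative interior of $F^*$. By linear programming duality, $\tilde c$ is a linear combination of the power parts of the constraints tight at that point. Each of these constraints is tight on all of $F^*$, and at least one has a nonzero coefficient on $q_1$. Its coefficients in the last and first periods of the chain have ratio $(\beta/\alpha)^M$. Since $\alpha\ne\beta$, the theorem follows.

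For the example after the theorem, take $k_1=4$ and $k_2=8$, which give $\alpha=2$, $\beta=1$ and $U_0=13$. □
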